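# Learning and Verifying Quantified Boolean Queries When Propositions Interfere

Claude

*Autonomous unpublished manuscript*

## Abstract

The known algorithms for learning *qhorn* queries from membership questions assume that every truth assignment to the user's $n$ propositions can be shown as a tuple. We determine how far this assumption can be weakened when the propositions are grouped into independent attributes, drawn from a fixed finite set of types.

For role-preserving queries, any interfering type forces $2^{\Omega(n)}$ questions in the worst case. If the user supplies one answer, or if the task is verification, then exactly the exclusion constraints are harmless. If, in addition, no attribute supplies both a head and a body variable, then exactly the Horn constraints are harmless.

For queries made of $k$ existential conjunctions, we define an *interference number* $\rho\ge1$ for each type. On $k$ or more attributes of that type, randomized learning takes $\Theta(kn+\rho^k)$ questions. A pair of opposite threshold tests can already have $\rho=2$. All lower bounds allow questions of any size.

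## 1. Introduction

You are ordering a sampler from a coffee roaster, who works out what you want by showing you trial samplers and asking for a yes or a no. He would like to start with a coffee that has every property you mentioned. But you mentioned Kenya and Peru, and no coffee comes from both. Later he would like to show you a coffee that is neither "at least medium roast" nor "at most medium roast". That coffee does not exist either.

The first difficulty seems worse, since it stops him from starting. Yet one acceptable sampler, brought from home, removes it. The second difficulty, repeated over many attributes, can cost him exponentially many trials even after he has seen your sampler.

Abouzied, Angluin, Papadimitriou, Hellerstein and Silberschatz [1] formalized this kind of conversation. They learn role-preserving qhorn queries of size $k$ and causal density $\theta$ with $O(n^{\theta+1}+kn\lg n)$ questions, and verify them with $O(k)$ questions. Their results assume that propositions do not *interfere*: each can be made true or false regardless of the others. Equality tests, negations and ranges all break this assumption. This paper asks which of them can be admitted, and at what cost.

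### 1.1 Our contributions

In the first three results, interference occurs within attributes whose types come from a fixed finite set.

1. We determine exactly which types allow role-preserving queries to be learned, with or without an initial answer, and which allow them to be verified (Theorem 2.2). We do the same for two subclasses. Either $O(kn)$ questions learn a query and $O(k)$ verify it, or the task needs $2^{\Omega(n)}$ questions for queries of linear size and causal density at most one.
2. In particular, the non-interference assumption of [1] is necessary for learning role-preserving queries from scratch. Even with an initial answer, allowing propositions together with their negations makes the problem exponential (§3.2.4).
3. For $k$ existential conjunctions on at least $k$ attributes of one type, we prove matching randomized bounds of $\Theta(kn+\rho^k)$ questions (§3.1). The base $\rho$ is determined by small zero-sum games on the type.
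4. For existential queries, we also classify the finite constraint languages whose constraints may overlap arbitrarily (§3.3). The number of questions is polynomial exactly when all constraints are Horn, or all are built from constants, equalities and disequalities.

## 2. Preliminaries

Each proposition is a Boolean variable in a set $V$ of size $n$. We identify a tuple with the set of variables that it makes true.

**Definition 2.1.** A **domain** is a nonempty family $D\subseteq2^V$, the tuples that can be realized. An **object** is a subset of $D$.

The domain is known to the algorithm. The setting of [1] is $D=2^V$.

### 2.1 Queries and questions

A qhorn query is a conjunction of $k\ge1$ expressions of two kinds.

- An *existential conjunction* $\exists C$ requires some tuple of the object to contain $C$.
- A *rule* $\forall B\to h$, with $h\notin B$, requires every tuple containing the *body* $B$ to contain the *head* $h$. It also carries the *guarantee clause* $\exists(B\cup\{h\})$. We write $\forall h$ when $B$ is empty.

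An object that satisfies the query is an *answer*. We consider only queries that have an answer. Two queries are *equivalent* if they have the same answers among the subsets of $D$. A tuple of $D$ is *good* if it violates no rule, and *bad* otherwise.

A rule is *dominated* if another rule has the same head and a strictly smaller body. The *causal density* $\theta$ is the largest number of non-dominated rules with one head. A query is *role-preserving* if no variable is both a head and a body variable. It is *existential* if it has no rules.

A *membership question* asks whether an object is an answer to the user's intended query, the *target*. A *learner* must output a query equivalent to the target. It may be given a *seed*, which is an arbitrary answer. A *verifier* is given a query and must decide whether the target, a query of the same class, is equivalent to it. Randomized algorithms must succeed with probability at least $2/3$. We count questions in the worst case.

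### 2.2 Attribute types

**Definition 2.2.** A **type** is a domain on at least one variable in which no variable is constant. For a finite set $\Gamma$ of types, a **$\Gamma$-domain** is a product of copies of these types on disjoint sets of variables. Each copy is an **attribute**.

We let $r$ be the largest number of variables in a type of $\Gamma$. Hidden constants may depend on $\Gamma$.

For disjoint sets $X,Y$, the clause $X\to\bigvee Y$ says that every tuple containing $X$ meets $Y$. It is a *prime clause* of a type $R$ if it holds in $R$ and stops holding when any variable is deleted from it. A type consists of exactly the tuples that satisfy all its prime clauses.

**Definition 2.3.** A type is

- **free** if it has no prime clauses;
- **exclusive** if every prime clause has $Y=\emptyset$;
- **definite** if every prime clause has $|Y|=1$;
- **Horn** if every prime clause has $|Y|\le1$.

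Exclusive types are closed under subsets. Horn types are closed under intersection. Definite types contain the all-true tuple. For example, "from Kenya" and "from Peru" form an exclusive type, provided some third origin exists. Thresholds that all point in one direction form a definite type. A proposition and its negation form a type that is not Horn.

A query is *attribute-preserving* if no attribute contains both a head and a body variable. Such a query is role-preserving.

### 2.3 The interference number

Let $D[C]$ be the set of tuples of $D$ that contain $C$. When it is nonempty, the *closure* $\mathrm{cl}_D(C)$ is the intersection of these tuples. We call $C$ *closed* if it equals its closure.

**Definition 2.4.** For a closed set $C$ and a tuple $z\in D$, let
$$p(C,z)=\max_{\mu}\ \min_{x\in z\setminus C}\ \Pr_{t\sim\mu}[x\notin t],$$
where $\mu$ ranges over distributions on $D[C]$. Put $p(C,z)=1$ if $z\subseteq C$. The **interference number** of $D$ is
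$$\rho(D)=\max_{C,z}\ 1/p(C,z).$$

In this game, the learner must satisfy $C$ while falsifying an unknown variable of $z\setminus C$. Since $C$ is closed, it can falsify any one such variable of its choice. Guessing the variable gives $p(C,z)\ge1/|z\setminus C|$ whenever $z\not\subseteq C$.

**Lemma 2.1.**
*(a) $\rho(D\times D')=\max(\rho(D),\rho(D'))$.*

*(b) $\rho(D)=1$ if and only if, for all $z,a,b\in D$, some $c\in D$ satisfies $c\cap z\subseteq a\cap b\subseteq c$.*

*Proof:* (a) The closed sets of the product are the unions of one closed set from each factor. The value $p$ in the product is the smaller of the two values in the factors. Product distributions give one inequality, and marginals give the other.

(b) Suppose $\rho(D)=1$. The set $a\cap b$ is closed. Take $c$ from the support of an optimal distribution for $(a\cap b,z)$.

Conversely, given $C$ and $z$, choose $a\in D[C]$ with $a\cap z$ minimal. Suppose $x\in(a\cap z)\setminus C$. Some $b\in D[C]$ lacks $x$. The corresponding $c$ lies in $D[C]$ and has $c\cap z\subsetneq a\cap z$, a contradiction. So $a$ lacks all of $z\setminus C$, and $p(C,z)=1$. ∎

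Here are four examples.

- **Intersection-closed domains** have $\rho=1$. Take $c=a\cap b$.
- **Equality tests**, one for each possible value, have $\rho=1$. Take $c=a$ if $a=b$, and otherwise take one of $a,b$ that differs from $z$. This includes a proposition and its negation.
- **Interval tests** on a finite ordered attribute have $\rho\le2$. Choose the smallest or the largest value satisfying $C$, each with probability $1/2$. A test that holds at both belongs to the closed set $C$. On the values low, medium and high, the pair "at least medium" and "at most medium" has $\rho=2$. To see this, take $C=\emptyset$ and $z=$ medium, and note that no value fails both tests.
- **Disequality tests**, one for each of $s\ge2$ values, have $\rho=s-1$. Each tuple contains $s-1$ variables and lacks only one, so guessing is optimal for $C=\emptyset$.

### 2.4 The classification

**Theorem 2.2.** *Fix a finite set $\Gamma$ of types and an entry of this table.*

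| Query class | Learning without a seed | Learning with a seed, and verification |
|---|---|---|
| Role-preserving | free | exclusive |
| Attribute-preserving | definite | Horn |
| Existential | $\rho=1$ | $\rho=1$ |

*If every type in $\Gamma$ has the listed property, then on every $\Gamma$-domain a deterministic algorithm performs the task, with $O(kn)$ questions for learning and $O(k)$ for verification.*

*Otherwise, for infinitely many $n$, there is a $\Gamma$-domain on which the task needs $2^{\Omega(n)}$ questions. This holds for randomized algorithms, for questions of any size, and for queries with $k=O(n)$ and $\theta\le1$.*

For bounded $\theta$, the algorithms run in time polynomial in $n$, $k$ and the size of the seed, with one exception. Learning existential queries without a seed may use exponentially large questions. This cannot be avoided in general: with negations, the target may require one particular tuple out of $2^{n/2}$.

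Sections 3 and 4 prove the theorem. Most of the lower bounds use the following standard argument.

**Lemma 2.3.** *Let $q_0$ be a query, and let $q$ be a random query of the same class that is never equivalent to $q_0$. Suppose each fixed object is classified differently by $q$ and $q_0$ with probability at most $\varepsilon$. Then verifying $q_0$ needs at least $1/(3\varepsilon)$ questions. If all these queries have a common answer, so does learning with a seed.*

*Proof:* For learning, use the common answer as the seed. Fix the random bits of an algorithm that asks at most $Q$ questions, and run it against $q_0$. The run against $q$ differs with probability at most $Q\varepsilon$.

Now average over the random bits. The algorithm must declare the target equivalent to $q_0$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second. Hence $Q\varepsilon\ge1/3$. ∎

## 3. Query Learning

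### 3.1 Learning existential queries

We normalize an existential query by replacing each conjunction with its closure and keeping only the maximal ones. These are its *dominant* conjunctions. Normalization preserves the answers.

**Theorem 3.1.** *Let $D$ be any domain and let $\rho=\rho(D)$. Existential queries with at most $k$ conjunctions can be learned*

1. *deterministically with $O(kn)$ questions, if $\rho=1$;*
2. *by a randomized algorithm with $O(kn+\rho^k)$ questions, and deterministically with $O(kn+n\rho^k)$ questions, if $\rho>1$ and $k$ is given.*

*The constants depend only on $\rho$.*

If no seed is supplied, we use $D$ itself. The learner has three tasks. It shrinks the seed. It searches for a non-answer that satisfies all the conjunctions found so far. From that non-answer, it extracts a new conjunction. Only the number of questions in the search depends on $\rho$.

#### 3.1.1 Shrinking the seed

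**Lemma 3.2.** *Given an answer to any qhorn query of size $k$, $O(kn)$ questions find an inclusion-minimal answer $S$ inside it. Moreover, $|S|\le k$.*

*Proof:* All tuples of the seed are good. So among subsets of the seed, a superset of an answer is an answer.

Start with $S=\emptyset$ and a list $L$ of the seed's tuples. While $S$ is a non-answer, use binary search to find the shortest prefix of $L$ that forms an answer with $S$. Move the last tuple $z$ of that prefix into $S$, and replace $L$ by the rest of the prefix. Each search takes at most $n$ questions, since $|L|\le2^n$.

The final $S$, with $z$ removed, lies inside the non-answer formed by the earlier $S$ and the shorter prefix. So $S$ is minimal. Each of its tuples is the only witness to some conjunction or guarantee clause, and therefore $|S|\le k$. ∎

#### 3.1.2 Searching for a non-answer

Let $K$ be a family of closed sets and let $z\in D$. A *trial for $(K,z)$* is a random object with one tuple for each $C\in K$. These tuples are drawn independently from optimal distributions for $p(C,z)$. A trial satisfies every member of $K$. It *misses* a set $T$ if none of its tuples contains $T$.

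**Lemma 3.3.** *Let $|K|=j$, and let $T\subseteq z$ be contained in no member of $K$. A trial misses $T$ with probability at least $\rho^{-j}$. There is a fixed list of $\lceil n\rho^j\rceil$ trial outcomes such that every such $T$ is missed by one of them. If $\rho=1$, any single outcome suffices.*

*Proof:* For each $C\in K$, pick a variable in $T\setminus C\subseteq z\setminus C$. The tuple drawn for $C$ lacks it with probability at least $1/\rho$. Independence gives the first and last claims.

The probability that none of $\lceil n\rho^j\rceil$ independent trials misses $T$ is at most $e^{-n}$. There are at most $2^n$ sets $T$, so a suitable list exists. ∎

#### 3.1.3 Extracting a conjunction

**Definition 3.1.** A **probe set** for $z\in D$ is a set $P(z)\subseteq D$ with the following property. For every closed $T\subseteq z$ and every $x\in z\setminus T$, some tuple of $P(z)$ contains $T$ and lacks $x$.

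The domain itself is always a probe set. In a $\Gamma$-domain, the $O(n)$ tuples that differ from $z$ in one attribute form a probe set.

**Lemma 3.4.** *Let $N$ be a non-answer, and let $U$ be the set of dominant conjunctions that it misses. Given a tuple $z$ containing every member of $U$, $n$ questions find a member of $U$.*

*Proof:* For $C\subseteq z$, consider the question
$$N\cup\{t\in P(z):C\not\subseteq t\}.$$
If some $T\in U$ contains $C$, this object still misses $T$. Otherwise each $T\in U$ lacks some $x\in C$. The probe for $T$ and $x$ then belongs to the object and contains $T$. So the response is "non-answer" exactly when $C$ lies inside a member of $U$.

Start from $C=\emptyset$. Try each variable of $z$ once, keeping it when the enlarged set gives a non-answer. The result is maximal among subsets of members of $U$, so it belongs to $U$. ∎

#### 3.1.4 The algorithm

Put $\tau_j=\lceil(k-j+2)\rho^j\rceil$.

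> **Algorithm 1.** Shrink the seed to $\{z_1,\dots,z_s\}$ and set $K=\emptyset$. For $i=1,\dots,s$, run the following stage.
>
> 1. If $|K|=k$, return $K$.
> 2. Run a *batch* of at most $\tau_{|K|}$ trials for $(K,z_i)$. For each trial $L$, ask about $N=L\cup\{z_{i+1},\dots,z_s\}$.
> 3. At the first non-answer, apply Lemma 3.4 to $N$ and $z_i$. Add the result to $K$ and return to step 1.
> 4. If the batch gave only answers, end the stage.
>
> After the last stage, return $K$.

*Proof of Theorem 3.1:* Call a batch in stage $i$ *unlucky* if it gives only answers, although some dominant conjunction outside $K$ is contained in $z_i$ and in no later seed tuple.

Suppose no batch has been unlucky. We claim that at the start of stage $i$, the family $K$ consists of the dominant conjunctions missed by $\{z_i,\dots,z_s\}$. This holds for $i=1$.

During stage $i$, a dominant conjunction missed by $N$ is outside $K$ and lies in no later seed tuple. It therefore lies in $z_i$, and Lemma 3.4 applies. The stage ends only when all such conjunctions have been found. This proves the claim and shows that the output is correct.

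Since the seed is minimal, every stage has a conjunction to find. So, up to and including the first unlucky batch, each value $j=|K|$ is used by at most two batches. If there are two, one ends a stage and the other begins the next.

By Lemma 3.3, such a batch is unlucky with probability at most $e^{-(k-j+2)}$. The total failure probability is at most $2\sum_{\ell\ge3}e^{-\ell}<1/3$. For $\rho>1$, a run without unlucky batches makes at most
$$2\sum_{j<k}\tau_j\le2k+2\rho^k\sum_{\ell\ge1}(\ell+2)\rho^{-\ell}=O(k+\rho^k)$$
trials. Shrinking and extraction add $O(kn)$ questions. We abandon any run that exceeds this budget or extracts a set that is not closed.

For the deterministic versions, use the lists of Lemma 3.3 as the batches. Then no batch is unlucky. If $\rho=1$, each batch is one question. Step 1 can then be omitted, so $k$ need not be known. ∎

#### 3.1.5 A matching lower bound

Consider $j$ attributes, each with the values low, medium and high. For each $i$, the user asks for a coffee that is medium in every attribute except possibly the $i$th. She may have one more requirement: a coffee that is, in each attribute, on a secretly chosen side of medium, with medium allowed.

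A sampler can expose this requirement only if, for every $i$, its $i$th coffee lies on the wrong side in attribute $i$. The roaster must guess all $j$ sides at once. Minimax duality produces such an example for every domain with $\rho>1$.

We write $R^m$ for the product of $m$ copies of $R$, and use the superscript $(i)$ for copy $i$.

**Theorem 3.5.** *Let $R$ be a domain with $\rho=\rho(R)>1$, and let $1\le j\le m$. On $R^m$, some existential query with $j$ conjunctions needs at least $\rho^j/3$ questions to verify. Learning existential queries with at most $j+1$ conjunctions needs at least $\rho^j/3$ questions, even with a seed of at most $j+1$ tuples.*

*Proof:* Choose $C,z$ with $p(C,z)=1/\rho$. By the minimax theorem for finite zero-sum games, there is a distribution $\nu$ on $z\setminus C$ such that
$$\Pr_{x\sim\nu}[x\notin t]\le1/\rho\qquad\text{for every }t\in R[C].$$
Draw $x_1,\dots,x_j$ independently from $\nu$, and define
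$$C_i=C^{(i)}\cup\bigcup_{\ell\le j,\ \ell\ne i}z^{(\ell)},\qquad T=\{x_1^{(1)},\dots,x_j^{(j)}\}.$$
Let $q_0=\bigwedge_{i\le j}\exists C_i$ and $q=q_0\wedge\exists T$.

These queries are inequivalent. For each $i$, put a tuple of $R[C]$ lacking $x_i$ in copy $i$, and put $z$ in all other copies. The resulting $j$ tuples satisfy $q_0$ and miss $T$.

Only an answer to $q_0$ can distinguish the queries. Fix such an answer, and choose tuples $t_i\supseteq C_i$ in it. The tuple $t_i$ contains all of $T$ except possibly $x_i^{(i)}$. So the object misses $T$ only if $x_i^{(i)}\notin t_i$ for every $i$. This has probability at most $\rho^{-j}$.

For a common seed, take any answer to $q_0$ with at most $j$ tuples, and add the tuple that equals $z$ in every copy. Lemma 2.3 completes the proof. ∎

**Corollary 3.6.** *Fix a type $R$. For $1\le k\le m$, randomized learning of existential queries with at most $k$ conjunctions on $R^m$ takes $\Theta(kn+\rho(R)^k)$ questions, with or without a seed.*

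*Proof:* Lemma 2.1(a) and Theorem 3.1 give the upper bound. Theorem 3.5 with $j=k-1$ gives $\Omega(\rho^k)$ when $\rho>1$ and $k\ge2$.

For $\Omega(kn)$, we use the counting argument of [1, Theorem 3.9]. Choose one variable from each attribute. These $m$ variables can be set independently. Hence distinct families of $k$ subsets of size $\lfloor m/2\rfloor$ give inequivalent queries. For large $m$, their number is at least $\big(2^m/((m+1)k)\big)^k=2^{\Omega(kn)}$.

Give the whole domain as the seed. Some fixing of the random bits succeeds on two thirds of these targets, and $Q$ questions allow at most $2^Q$ outputs. So $Q=\Omega(kn)$. ∎

### 3.2 Learning role-preserving qhorn

**Theorem 3.7.** *Let $D$ be a $\Gamma$-domain. Suppose that either*

- *(E) all types are exclusive and the target is role-preserving, or*
- *(H) all types are Horn and the target is attribute-preserving.*

*Given a seed, a deterministic algorithm learns the target with $O(kn)$ questions. It runs in polynomial time when $\theta$ is bounded.*

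The guarantee clauses are what make a seed useful here. Every rule lies inside some seed tuple, so the learner only needs to look below those tuples.

We treat both cases together by dividing $V$ into *blocks*. In case (E), each variable is a block. In case (H), each attribute is a block. For a union of blocks $A$, write $t[A\leftarrow u]=(t\setminus A)\cup(u\cap A)$. Both cases have three properties.

- **B1.** $D$ is closed under intersection.
- **B2.** If $t,u\in D$ lie inside a common tuple of $D$, then $t[A\leftarrow u]\in D$.
- **B3.** No block contains both a head and a body variable.

The set $G$ of good tuples is also closed under intersection. Shrink the seed to an answer $S$ with $|S|\le k$. For any $L\subseteq D$, the object $S\cup L$ is an answer exactly when $L\subseteq G$. We call this question a *test* of $L$.

#### 3.2.1 Learning head blocks

A *head block* is a block that contains a head. For each block $A$, test together all tuples $t\in D$ such that $t\subseteq z$ and $z\setminus t\subseteq A$ for some $z\in S$.

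If such a tuple violates $B\to h$, then $B\subseteq z$. Since $z$ is good, $h\in z\setminus t\subseteq A$.

Conversely, let $B\to h$ be a rule with $h\in A$. Its guarantee clause gives a tuple $z\in S$ containing $B\cup\{h\}$. Some $u\in D$ lacks $h$, since $h$ is not constant. By B1–B3, the tuple $z[A\leftarrow u\cap z]$ is tested and violates the rule.

So at most $n$ questions identify the head blocks. Let $W$ be the union of the other blocks. Every body lies in $W$.

#### 3.2.2 Learning rules

Call a set $F$ of rules *aligned* if its bodies lie in $W$ and its heads lie outside $W$. Its *load* is the largest number of distinct bodies among the rules whose heads lie in one block.

Let $\mathrm{Near}_j(z)$ be the set of tuples $t\in D$ with $t\subseteq z$ that differ from $z$ in at most $j+1$ blocks, at most one of which is a head block. It has at most $(2^rn+1)^{j+1}$ members.

**Lemma 3.8.** *Let $F$ be aligned, with load at most $j$. Let $u\subseteq z$ be tuples of $D$ that satisfy $F$, and let $x\in z\setminus u$. Some $t\in\mathrm{Near}_j(z)$ satisfies $F$, contains $u$ and lacks $x$.*

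*Proof:* Let $A$ be the block of $x$. For each body $B\not\subseteq u$ of a rule with head in $A$, choose a block that meets $B\setminus u$. At most $j$ blocks are chosen, all inside $W$. Obtain $t$ from $z$ by overwriting $A$ and the chosen blocks with $u$. Then $t\in\mathrm{Near}_j(z)$, $u\subseteq t$ and $x\notin t$.

Let $B\to h$ be a rule of $F$ with $B\subseteq t$. Then $h\in z$. If $h\notin A$, its block was not changed, so $h\in t$. If $h\in A$, our choice of blocks forces $B\subseteq u$, so $h\in u\subseteq t$. ∎

> **Algorithm 2.** Start with $F=\emptyset$ and repeat the following round.
>
> 1. Let $j$ be the load of $F$. Test the set of all tuples in $\bigcup_{z\in S}\mathrm{Near}_j(z)$ that satisfy $F$. If all are good, stop.
> 2. By binary search, find a bad tuple $t$ in this set, say $t\in\mathrm{Near}_j(z)$. Let $A$ be the head block in which $t$ differs from $z$.
> 3. Process each block $E\subseteq W$ once. Replace $t$ by a minimal bad tuple among those obtained from $t$ by deleting zero or more variables of $E$. At the end, put $b=t\cap W$.
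> 4. Test separately each tuple of $D$ that lies inside $z$ and agrees with $t$ outside $A$. Let $v$ be the set of variables of $A$ common to all the good ones.
> 5. Add $b\to x$ to $F$ for each $x\in v$.

Every rule violated by $t$ has its head in $z\setminus t$. So the block $A$ exists and contains all these heads, both before and after step 3. A round takes $O(n)$ questions, because each block has at most $2^r$ values. The set $F$ remains aligned.

*Every added rule holds in $G$.* Let $u\in G$ contain $b$, and put $u'=u\cap z\in G$. The tuple $t'=t[A\leftarrow u']$ is tested in step 4. Any target body inside $t'$ lies in $b\subseteq u'$, so its head lies in $u'\setminus W\subseteq t'$. Hence $t'$ is good, and $v\subseteq t'\cap A\subseteq u$.

*Every round captures a new target rule.* Choose a non-dominated target rule $B\to h$ violated by the final $t$. By B1, $\mathrm{cl}_D(B)$ is a tuple of $D$ inside $t$. We claim that
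$$b=\mathrm{cl}_D(B)\cap W.$$
If the two sides differed on a block $E$, then overwriting $E$ with $\mathrm{cl}_D(B)$ would have given a smaller bad tuple when $E$ was processed. This proves the claim.

Every good tuple in step 4 contains $B$, so $h\in v$. The added rule $b\to h$ therefore implies $B\to h$ on $D$. The earlier $F$ did not imply $B\to h$, because the tuple found in step 2 satisfied $F$ and violated that rule. Consequently there are at most $k$ rounds that add rules, and the load never exceeds $r\theta$.

*At termination, $F$ defines $G$.* Suppose $u\in D$ satisfies $F$ and violates a target rule $B\to h$. Choose $z\in S$ containing $B\cup\{h\}$. Both $z$ and $u\cap z$ satisfy $F$. Lemma 3.8, applied to $u\cap z$, $z$ and $h$, gives a bad tuple in the set tested in step 1. So the algorithm would not have stopped.

#### 3.2.3 Learning the conjunctions

On the domain $G$, the target is an existential query with at most $k$ conjunctions, counting guarantee clauses. Since $G$ is closed under intersection, $\rho(G)=1$, and its closed sets are its own tuples. In particular, $K$ itself can serve as the trial for $(K,z)$. By Lemma 3.8, $G\cap\mathrm{Near}_j(z)$ is a probe set, where $j$ is the final load. Algorithm 1 learns the conjunctions with $O(kn)$ further questions.

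We output these conjunctions together with $F$. The guarantee clauses of $F$ change nothing. Indeed, for the rule $B\to h$ captured in a round, every answer to the target has a good tuple containing $B$. That tuple contains $b$, and hence $v$.

All sets enumerated have polynomial size when $\theta$ is bounded. This proves Theorem 3.7. ∎

Here $\theta$ governs the size of the questions and not their number. The bound $\Omega((n/\theta)^{\theta-1})$ in [1, Theorem 3.6] is argued for questions with one tuple besides the all-true tuple. Theorem 3.7 shows that it does not extend to questions of unrestricted size.

#### 3.2.4 Lower bounds

Let $R$ be a type with a prime clause $X\to\bigvee Y$. The obstruction depends on $|Y|$.

The case $|Y|\ge2$ includes a proposition and its negation, for which $\rho=1$. Rules can make such interference worse. Suppose "decaf" implies $h_1$ and "not decaf" implies $h_2$. Every good tuple then has at least one of $h_1,h_2$, and may have both. The two heads behave like "at least medium" and "at most medium".

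**Theorem 3.9.** *Let $|Y|\ge2$ and $m\ge2$. On $R^{(|Y|+1)m}$, verification and learning with a seed each need at least*
$$\frac13\left(\frac{|Y|}{|Y|-1}\right)^m$$
*questions, even for attribute-preserving queries with $k=O(m)$ and $\theta=1$.*

*Proof:* Since the clause is prime, for each $y\in Y$ there is a tuple $a_y\in R$ with $X\subseteq a_y$ and $a_y\cap Y=\{y\}$.

Use $m$ copies of $R$ for bodies. For each $i\le m$ and $y\in Y$, take a variable $h_{i,y}$ from a further copy of its own. These variables can be set independently. Let $q_0$ have the rules $\forall y^{(i)}\to h_{i,y}$ and the conjunctions
$$C_i=X^{(i)}\cup\{h_{\ell,y}:\ell\ne i,\ y\in Y\}\qquad(i\le m).$$
Choose $y_1,\dots,y_m\in Y$ uniformly and independently. Put $T=\{h_{i,y_i}:i\le m\}$ and $q=q_0\wedge\exists T$.

To see that the queries are inequivalent, fix $i$ and some $y\ne y_i$. Put $a_y$ in body copy $i$, make $h_{i,y_i}$ false, and make all other heads true. However the other body copies are filled, this tuple is good, contains $C_i$ and does not contain $T$. By filling another copy $\ell$ suitably, we can also satisfy the guarantee clause of any rule of copy $\ell$. So the good tuples that do not contain $T$ form an answer to $q_0$ and a non-answer to $q$.

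Now fix any answer to $q_0$, and choose tuples $t_i\supseteq C_i$ in it. The prime clause and the rules force $t_i$ to contain some $h_{i,y}$. If $y_i=y$, then $t_i\supseteq T$. So the object misses $T$ with probability at most $(1-1/|Y|)^m$.

For each $y$, take a tuple with $a_y$ in every body copy and all heads true. These $|Y|$ tuples form a common seed. Apply Lemma 2.3. ∎

When $|Y|=1$, the type supplies implications from heads back to bodies. This lets us place the cyclic queries of [1, Theorem 2.1] inside the role-preserving class.

**Theorem 3.10.** *Let $Y=\{y\}$. On $R^m$, verification and learning with a seed each need at least $(2^m-1)/3$ questions, even for role-preserving queries with $k=O(m)$ and $\theta=1$.*

*Proof:* The set $X$ is nonempty because $y$ is not constant. Since the clause is prime, some tuple of $R$ contains $X$. Call a tuple of $R^m$ *full* if it contains every $X^{(i)}$, and hence every $y^{(i)}$. Let $q_0$ consist of the rules $\forall x^{(i)}$ for all $x\in X$ and $i\le m$.

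For each nonempty $I\subseteq\{1,\dots,m\}$, fix a cyclic permutation $\sigma$ of $I$. Let $q_I$ consist, for all $x\in X$, of
$$\forall x^{(i)}\quad(i\notin I),\qquad\forall y^{(i)}\to x^{(\sigma(i))}\quad(i\in I).$$
If a good tuple of $q_I$ contains $y^{(i)}$ for some $i\in I$, then following the cycle shows that it is full. So any other good tuple $t$ has $\{i:y^{(i)}\notin t\}=I$. Such a tuple exists: make $y^{(i)}$ false for $i\in I$, and make $X^{(i)}$ true for $i\notin I$. Together with a full tuple, it distinguishes $q_I$ from $q_0$.

All the queries agree on objects that consist of full tuples. Any other object is a non-answer to $q_0$ and an answer to at most one $q_I$. Choose $I$ uniformly, use one full tuple as the seed, and apply Lemma 2.3. ∎

The last case is the familiar argument for pairwise disjoint concepts [3]. Funk, Jung and Lutz [8] prove its counterpart for disjointness ontologies.

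**Proposition 3.11.** *Let $Y=\emptyset$. On $R^m$, learning without a seed needs at least $\frac23\,2^m-1$ questions, even for queries of size $O(m)$ that consist of bodyless rules.*

*Proof:* No variable is constant, so $|X|\ge2$. Split $X$ into nonempty parts $X_0,X_1$. Each part lies in some tuple of $R$, and no tuple contains both.

For $s\in\{0,1\}^m$, let $q_s$ consist of the rules $\forall x^{(i)}$ with $x\in X_{s_i}$. Each $q_s$ has an answer, and no two share an answer. Fix the random bits of a learner, and follow the run in which all of its at most $Q$ questions are non-answers. At most $Q$ targets leave this run, and the output is correct for at most one of the others. Hence $Q+1\ge\frac23\,2^m$. ∎

### 3.3 Overlapping constraints

Integrity constraints may link several attributes. Let $\Lambda$ be a finite set of Boolean relations. A *$\Lambda$-system* is the nonempty solution set of a conjunction of constraints from $\Lambda$, in which variables may be shared and repeated.

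**Theorem 3.12.** *Suppose that every relation in $\Lambda$ is closed under intersection, or that every relation in $\Lambda$ is a conjunction of conditions $x=0$, $x=1$, $x=y$ and $x\ne y$. Then existential queries on every $\Lambda$-system can be learned with $O(kn)$ questions of unrestricted size.*

*Otherwise, for infinitely many $n$, some $\Lambda$-system requires $2^{\Omega(n)}$ questions for existential queries with $k=O(n)$, even with a seed.*

*Proof:* Let $d(z,a,b)$ be the Boolean operation that returns $a$ if $a=b$, and $\neg z$ otherwise. It preserves constants, equalities and disequalities. Under either hypothesis, a $\Lambda$-system is therefore closed under intersection or under coordinatewise $d$. Both operations supply the tuple $c$ of Lemma 2.1(b). So $\rho=1$, and Theorem 3.1 applies.

For the converse we use the indicator construction of constraint satisfaction [10]. Take eight variables, one for each value of a function $f:\{0,1\}^3\to\{0,1\}$. For each relation of $\Lambda$ and each triple of its tuples, require the coordinatewise image under $f$ to lie in the relation. The resulting $\Lambda$-system $D_3$ consists of the ternary operations that preserve $\Lambda$. It includes the three projections.

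If $\rho(D_3)>1$, apply Theorem 3.5 to its powers, which are again $\Lambda$-systems. Otherwise apply Lemma 2.1(b) to the projections. We obtain an operation $f$ that preserves $\Lambda$, with $f(1,a,b)=a\wedge b$ and $f(0,1,1)=1$. There are four cases.

1. If $f(0,0,0)=1$, then $f(f(a,a,a),a,b)=a\wedge b$.
2. If $f(0,0,0)=f(0,0,1)=0$, then $f(a,a,b)=a\wedge b$.
3. If $f(0,0,0)=f(0,1,0)=0$, then $f(b,a,b)=a\wedge b$.
4. Otherwise $f=d$.

In the first three cases, every relation is closed under intersection. In the fourth, every relation is closed under $d(d(z,a,b),a,b)$, which is majority. A Boolean relation closed under majority is the conjunction of its projections onto at most two coordinates [10, 11].

These projections are closed under $d$, so none has exactly three tuples. Indeed, three tuples would include a complementary pair $a,b$ and a third tuple $z$, and $d(z,a,b)$ would be the fourth. Every other relation on at most two coordinates is a conjunction of the listed conditions. ∎

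## 4. Query Verification

Theorems 3.5, 3.9 and 3.10 already give the lower bounds for verification. For the upper bounds we build a *verification set*, as in [1]. This is a fixed list of objects, each labeled by the given query $q$. A target $q'$ that agrees with every label must be equivalent to $q$.

**Theorem 4.1.**
*(a) An existential query of size $k$ on a domain with interference number $\rho$ has a verification set of $O(kn\rho^k)$ questions, and of $O(k)$ questions if $\rho=1$.*

*(b) In cases (E) and (H) of Theorem 3.7, a query of size $k$ has a verification set of $O(k)$ questions.*

*The target may be any query of the same class, of any size and causal density.*

### 4.1 The verification sets

For (a), let $K$ be the family of dominant conjunctions $C_i$ of $q$. Choose tuples $z_i\supseteq C_i$, and let $S$ be the set of these tuples. Questions marked A are answers to $q$, and questions marked N are non-answers.

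**[A1]** The object $S$.

**[A2]** For each $z\in S$, the trial outcomes for $(K,z)$ given by Lemma 3.3.

**[N1]** For each $i$, the object consisting of $\{t\in P(z_i):C_i\not\subseteq t\}$ and one tuple of $D[C_\ell]\setminus D[C_i]$ for each $\ell\ne i$. These last tuples exist because the dominant conjunctions are closed and incomparable.

For (b), define $G$, $W$ and the head blocks from $q$. Form the questions above on the domain $G$, counting guarantee clauses as conjunctions. Use $P(z)=G\cap\mathrm{Near}_{r\theta}(z)$, which is a probe set by Lemma 3.8 applied to the non-dominated rules. Then add two kinds of question.

**[A3]** The object $S\cup\bigcup_{z\in S}P(z)$.

**[N2]** For each rule $B\to h$ of $q$, let $g=\mathrm{cl}_G(B)\in G$, and let $A$ be the block of $h$. Include $S\cup\{t\}$ for every $t\in D$ with $t\subseteq g$, $g\setminus t\subseteq A$ and $h\notin t$.

Each rule contributes at most $2^r$ questions to N2. It contributes at least one, namely $t=g[A\leftarrow u\cap g]$ for any $u\in D$ lacking $h$. The numbers of questions are as claimed.

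### 4.2 Completeness of the verification sets

**Lemma 4.2.** *If $q$ and $q'$ are existential and agree on A1, A2 and N1, they are equivalent.*

*Proof:* By A1, each dominant conjunction of $q'$ lies in some $z\in S$. By A2 and Lemma 3.3, it lies in some $C_i$. So every answer to $q$ is an answer to $q'$.

The N1 question for $i$ misses some dominant conjunction $T$ of $q'$. That question satisfies every $C_\ell$ with $\ell\ne i$, so $T\subseteq C_i\subseteq z_i$. If some $x$ belonged to $C_i\setminus T$, the probe for $T$ and $x$ would be in the question and would contain $T$. Hence $T=C_i$. So every answer to $q'$ is an answer to $q$. ∎

**Lemma 4.3.** *In cases (E) and (H), if $q'$ agrees with $q$ on A1, A3 and N2, then its set $G'$ of good tuples equals $G$.*

*Proof:* First suppose that $u\in G$ violates a rule $B'\to h'$ of $q'$. By A1, some $z\in S$ contains $B'\cup\{h'\}$. The probe for $u\cap z$ and $h'$ also violates the rule, contrary to A3. So $G\subseteq G'$.

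Next consider an N2 question, with its $g$, $A$ and $t$. We have $g\in G'$ and $t\notin G'$. So $t$ violates a rule of $q'$ whose head is in $g\setminus t\subseteq A$. Thus every head block of $q$ is a head block of $q'$. By B3, all bodies of $q'$ lie in $W$.

Finally, suppose that $u\in G'$ violates a rule $B\to h$ of $q$. Take $g$ and $A$ for this rule. The tuple $g[W\leftarrow\mathrm{cl}_D(B)]$ is good for $q$, contains $B$ and lies inside $g$, so it equals $g$. Hence $g\cap W\subseteq\mathrm{cl}_D(B)\subseteq u$.

Put $u'=u\cap g\in G'$. The tuple $g[A\leftarrow u']$ occurs in N2. It therefore violates a rule $B'\to h'$ of $q'$ with $h'\in A\setminus u'$ and $B'\subseteq g\cap W\subseteq u'$. Then $u'$ violates the same rule, a contradiction. ∎

Lemma 4.2 proves Theorem 4.1(a). Lemma 4.3, followed by Lemma 4.2 on the domain $G$, proves part (b).

*Proof of Theorem 2.2:* The existential row follows from Lemma 2.1(a) and Theorems 3.1, 3.5 and 4.1(a). For the other two rows, Theorems 3.7 and 4.1(b) give the upper bounds in the last column. If all types are free, or all are definite, the all-true tuple belongs to the domain and forms an answer to every query. This gives the upper bounds without a seed.

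A type that is not Horn has a prime clause with $|Y|\ge2$, so Theorem 3.9 applies. A type that is not exclusive has one with $|Y|\ge1$, so Theorem 3.9 or 3.10 applies. These lower bounds also hold without a seed.

A type that is not definite has a prime clause with $|Y|\ne1$, so Theorem 3.9 or Proposition 3.11 applies. A type that is not free has some prime clause, so one of the three results applies. Every construction has $n=\Theta(m)$. ∎

## 5. Related Work

**Learning and verifying Boolean formulas.** The model, the role-preserving class and verification sets for qhorn come from [1]. So do the use of binary search to discard tuples and the idea of falsifying one variable from each known body, which Lemma 3.8 extends to blocks. Verification sets are teaching sets in the sense of Goldman and Kearns [9]. Minimizing an example and intersecting examples are standard in learning monotone and Horn formulas [3, 4].

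Lower bounds that hide one extra expression behind a product of independent choices appear in [1, 3] and in the work of Abasi, Bshouty and Mazzawi [2]. Theorems 3.5 and 3.9 have this shape. Theorem 3.5 obtains its choices from the same game that drives the learner, which is why the bounds match. We know of no earlier bounds for qhorn queries with interfering propositions.

**Learning with background knowledge.** The closest work is that of Funk, Jung and Lutz [8], who learn tree-shaped queries under DL-Lite ontologies using the frontier method of ten Cate and Dalmau [6]. They show that disjointness constraints obstruct learning from membership questions alone, and that a seed removes the obstruction. Our distinction between learning with and without a seed follows theirs. Their constraints are Horn, so the phenomenon measured by $\rho$ does not arise there.

Bshouty, Drachsler-Cohen, Vechev and Yahav [5] learn a single disjunction or conjunction of possibly dependent predicates, with questions about single points. Our existential lower bound concerns the interaction of several conjunctions within one object.

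**Dichotomy theorems.** Theorem 3.12 uses the methods of Schaefer [11] and of Jeavons, Cohen and Gyssens [10]. Dalmau [7] proved a learning dichotomy in which a constraint language restricts the target formula. Here the language restricts the examples that can be shown.

## 6. Conclusion & Future Work

For attributes of fixed types, the non-interference assumption of [1] cannot be weakened if role-preserving queries are to be learned from scratch. One answer from the user admits exclusion constraints. Keeping heads and bodies on separate attributes also admits all Horn constraints. For existential queries, the interference number gives the exact base of the exponential cost.

Three problems remain. Corollary 3.6 assumes at least as many attributes as conjunctions, and we do not know the tight bound when conjunctions greatly outnumber attributes. Our deterministic learner has an extra factor of $n$ on the term $\rho^k$. Finally, we have not classified the types that are harmless for the smaller class qhorn-1 of [1].
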